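\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{The discrete oscillator transform:\\ A nearly linear algorithm for non-split tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete oscillator transform (DOT) expands a function on $\Fp$ in the character vectors of a maximal torus of $SL_2(\Fp)$, acting through the Weil representation. Gurevich, Hadani and Sochen gave a fast algorithm for split tori and asked for one for non-split tori. For $p\equiv 3\pmod 4$ we compute the non-split DOT and its inverse to accuracy $\eps$ in $p(\log(p/\eps))^{O(1)}$ bit operations, after a randomized set-up whose expected cost obeys the same bound. The canonical eigenbasis of the discrete Fourier transform thus has a fast transform at every odd prime. For non-split tori with $p\equiv1\pmod 4$ the bound holds given a table of nearly linear size, whose existence we prove; without the table it is multiplied by the $2$-part of $p-1$. The method is to reduce the complex transform to an integer matrix, and to apply that matrix modulo a power of $p$.
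\end{abstract}

\section{Introduction}

Let $p$ be an odd prime. The discrete Fourier transform (DFT) is the unitary operator
\[
F[f](x)=\frac1{\sqrt p}\sum_{y\in\Fp}\psi(xy)f(y),\qquad \psi(x)=e^{2\pi ix/p},
\]
on the Hilbert space $\cH=\C(\Fp)$. Its eigenspaces have dimension close to $p/4$, so an eigenbasis has to be singled out by some further principle. Gurevich, Hadani and Sochen \cite{GHS,GH} found one in the Weil representation $\rho$ of $Sp=SL_2(\Fp)$. The operator $F$ is a scalar multiple of $\rho(\mathrm w)$, where $\mathrm w$ is the Weyl element. The centralizer $T_{\mathrm w}$ of $\mathrm w$ is a maximal torus, and its character vectors $\phi_\chi$ form the canonical eigenbasis of $F$. In the same way every maximal torus $T$ gives a basis, and a transform
\[
\Theta_T[f](\chi)=\langle f,\phi_\chi\rangle ,
\]
the \emph{discrete oscillator transform} (DOT).

The practical value of such a basis depends on how quickly one can expand in it. When $T$ is split, $\Theta_T$ reduces to two fast Fourier transforms (FFTs) \cite{GHS}, and the basis has a closed formula \cite{WG}. The non-split case was left open as \cite[Problem 1]{GHS} and \cite[Problem 3.5]{GH}. It includes the DFT itself for all $p\equiv3\pmod4$.

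Non-split character vectors are obtained in \cite{FG} by diagonalizing a $p\times p$ matrix. Recently Cheng \cite{Ch} found an $O(p^3\log p)$ Fourier transform on the group $Sp$. That transform has about $p^3$ inputs and uses bases adapted to the unipotent subgroup, so it addresses a different question. We have not found a subquadratic algorithm for the non-split DOT in the literature.

\subsection{Main results of this paper}

We count bit operations on a random access machine. To \emph{compute} a linear map to accuracy $\eps\in(0,\frac12)$ means to take a vector of norm at most $1$, given in fixed point notation, and to return its image with error at most $\eps$ in norm. A cost of $p(\log(p/\eps))^{O(1)}$, with absolute constants, is called \emph{nearly linear}. The FFT has nearly linear cost, and this is optimal up to the logarithmic factors.

\begin{theorem}\label{uniform}
Let $T\subset Sp$ be a non-split torus, and let $r$ be the largest power of $2$ dividing $p-1$. Then $\Theta_T$ and $\Theta_T^{-1}$ can be computed to accuracy $\eps$ in
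\[
r\,p\,(\log(p/\eps))^{O(1)}
\]
bit operations. The algorithm is deterministic after a one-time randomized set-up, which never errs and has expected cost $r\,p\,(\log p)^{O(1)}$.
\end{theorem}

We have $r=2$ for $p\equiv3\pmod4$, and these are exactly the primes at which $T_{\mathrm w}$ is non-split. Together with the split algorithm, this settles the case of the DFT.

\begin{corollary}\label{dft}
For every odd prime $p$, expansion in the canonical eigenbasis of the DFT, and synthesis from it, have nearly linear cost. For $p\equiv 3\pmod 4$ this includes the expected cost of the set-up.
\end{corollary}

By Dirichlet's theorem, $r\le\log p$ for a set of primes of density one. At the other primes the factor $r$ can be removed by precomputation.

\begin{theorem}\label{table}
For every odd prime $p$, every non-split torus $T$ and every $\eps$, there is a table of $O(p\log(p/\eps))$ bits, independent of the input vector, given which $\Theta_T$ and $\Theta_T^{-1}$ are computed to accuracy $\eps$ deterministically at nearly linear cost.
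\end{theorem}

\subsection{Changing the characteristic}

On even functions the non-split DOT reduces to FFTs. The difficulty lies with the odd functions, which form a cuspidal representation of $Sp$.

We first show that the odd part of $\Theta_T$ factors into FFTs, diagonal matrices and matrices with small \emph{integer} entries. For $p\equiv3\pmod4$ the integer matrix takes a function $V$ on $\Fp$ to the sums
\[
\sum_{u\in\Fp}\sigma(u)\,V(Q_t(u)),\qquad t\in T,
\]
where $\sigma$ is the Legendre character and $Q_t$ is a quadratic polynomial depending on $t$.

We then split $V$ into its binary digits. For a $0/1$ vector the sums are small integers, so it is enough to know them modulo a fixed power of $p$. Modulo that power, both $\sigma$ and $V$ are polynomials. The sums become coefficients of powers of $Q_t$, these obey a short recurrence, and the recurrence gives a fast algorithm. In representation theoretic terms, the cuspidal representation reduces modulo $p$ to a space of binary forms. This description is used directly in the proof of Theorem \ref{table}.

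The computational tools have known sources. Recovering small integers from $p$-adic recurrences is standard in point counting \cite{BGS,Ha}. Fast multiplication by matrices built from recurrences is developed in \cite{DHR,DS}. A change of coefficient ring is also behind the nearly linear bit complexity in \cite{KU}. The Schur index and the lattices of the odd Weil representation are studied in \cite{Ja,Gr}. Our contribution is to make the complex oscillator transform accessible to these tools, with control of the numerical error.

\subsection{Limitations}

The algorithms work with the digits of the input. They do not give linear circuits over $\C$ of nearly linear size, and we do not claim the bound $O(p\log p)$ of the split case. For $p\equiv1\pmod4$ we prove that the table of Theorem \ref{table} exists, but give no fast way to construct it. Theorem \ref{uniform} and Corollary \ref{dft} use no such table.

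\subsection{Structure of the paper}

Section \ref{osc} recalls the oscillator transform and relates it to a Radon transform along parabolas. Section \ref{radon} computes this Radon transform, first $p$-adically and then over $\C$. Section \ref{fot} chooses test vectors and proves Theorem \ref{uniform} and Corollary \ref{dft}. Section \ref{all} proves Theorem \ref{table}.

\section{The Oscillator Transform}\label{osc}

From now on $p\ge5$; the case $p=3$ has bounded size.

\subsection{The Weil representation}

Let $g=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)\in Sp$ and $\mathfrak g=\sum_x\psi(x^2)$. In the standard realization \cite{Ge,GH},
\begin{align}
\rho(g)[f](x)&=\kappa(g)\sum_{y}\psi\Big(-\frac{dx^2-2xy+ay^2}{2b}\Big)f(y)&&(b\ne0),\label{weil}\\
\rho(g)[f](x)&=\sigma(a)\,\psi\Big(-\frac{cx^2}{2a}\Big)f(x/a)&&(b=0),\label{borel}
\end{align}
where $\kappa(g)=\sigma(-2b)/\mathfrak g$. The elements with $b\neq0$ generate $Sp$. We write $\mathrm n_z=\left(\begin{smallmatrix}1&0\\z&1\end{smallmatrix}\right)$; it acts as multiplication by $\psi(-zx^2/2)$.

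We use the following standard facts \cite{Ge,Bo}.
\begin{itemize}
\item The spaces $\cH^\pm$ of even and odd functions are irreducible, of dimensions $(p\pm1)/2$.
\item Every non-trivial irreducible representation of $Sp$ has dimension at least $(p-1)/2$.
\item $\rho\otimes\bar\rho$ is isomorphic to the permutation representation on the plane $\Fp^2$, in which every irreducible representation has multiplicity at most $2$.
\end{itemize}

\subsection{Non-split tori}

Fix a non-split torus $T$. It is cyclic of order $p+1$, and is given as
\[
T=\{x+yJ:\ x^2-Dy^2=1\},
\]
where $J$ is a traceless matrix and $J^2=D$ is a non-square. The group $T/\{\pm1\}$ acts freely on the $p+1$ lines of $\Fp^2$, with two orbits. In particular, for $h\in Sp$, a given entry of $ht$ vanishes for at most two $t\in T$.

Every character $\chi$ of $T$ other than the quadratic one occurs in $\cH$ exactly once, and the quadratic one does not occur \cite[Theorem 2.2]{GH}. Below, $\chi$ runs over the $p$ characters that occur, $\phi_\chi$ is a unit character vector, and $P_\chi$ is the projector on it. Since $-1\in T$, each $\phi_\chi$ is even or odd. The transform $\Theta_T$ is unitary, so $\Theta_T^{-1}=\Theta_T^*$.

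\begin{remark}
Our algorithms fix their own phases for the $\phi_\chi$. In \cite{GHS} the phases are prescribed by a test vector $\phi=\sum\phi'_\chi$. If such a vector is supplied, then $\phi'_\chi=\Theta_T[\phi](\chi)\,\phi_\chi$, so one further transform converts between the two conventions.
\end{remark}

Let $\mathcal M[m](\chi)=\frac1{p+1}\sum_{t\in T}\bar\chi(t)m(t)$ be the Mellin transform. Like every cyclic Fourier transform of length $O(p)$, it has nearly linear cost \cite{CT,Bl}. The same is true of listing the powers of a generator of $T$ or of $\Fp^\times$.

All the complex linear maps below have norm $p^{O(1)}$. To compute a product of boundedly many of them, or a sum of $p^{O(1)}$ such products, it therefore suffices to compute each factor to accuracy $\eps p^{-O(1)}$. We use this without further mention.

\subsection{The oscillator transform (Radon form)}

For $g\in Sp$ with $b\ne0$ put
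\[
Q_g(u)=\frac{du^2-2u+a}{b}.
\]
For $h\in Sp$ and a function $\nu$ on $\Fp^\times$, define the \emph{Radon transform}
\[
R_{h,\nu}[V](t)=\sum_{u\in\Fp^\times}\nu(u)\,V(Q_{ht}(u)),\qquad t\in T .
\]
We set it equal to $0$ at the at most two $t$ for which the upper right entry of $ht$ vanishes. As $Q_g$ is never constant, each entry of the matrix $R_{h,\nu}$ is a sum of at most two values of $\nu$.

\begin{lemma}\label{radonform}
Let $\mu$ be an odd character of $\Fp^\times$, with $\mu(0)=0$. For $f\in\cH$ put
\[
V^+(z)=\sum_yf(y)\psi(-zy^2/2),\qquad V^-(z)=\sum_y\mu(y)f(y)\psi(-zy^2/2).
\]
If $b\neq0$, then
\begin{align}
\rho(g)[f](0)&=\kappa(g)\,V^+(a/b),\label{even}\\
\sum_x\mu(x)\,\rho(g)[f](x)&=\kappa(g)\sum_{u\ne0}\mu(u)\,V^-(Q_g(u)).\label{odd}
\end{align}
\end{lemma}

\begin{proof}
The first formula is (\ref{weil}) at $x=0$. For the second, insert (\ref{weil}) on the left. The terms with $y=0$ cancel because $\mu$ is odd. In the others substitute $x=uy$.
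\end{proof}

Each of $V^\pm$ is obtained from $f$ by one FFT, after collecting the terms with the same $y^2$.

\section{The Radon Transform}\label{radon}

\subsection{Computation modulo powers of $p$}

Let $\omega:\Fp^\times\to\Z_p^\times$ be the Teichm\"uller character. Thus $\omega(u)$ is the $(p-1)$-st root of unity congruent to $u$.

\begin{proposition}\label{padic}
Fix $k\ge1$. For every $h\in Sp$ and $j\in\Z$, the matrix $R_{h,\omega^j}$ and its transpose can be applied to a vector modulo $p^k$ in $O_k(p(\log p)^{O(1)})$ bit operations.
\end{proposition}

\begin{proof}
We construct a linear circuit over $\Z/p^{4k}$ which computes $p^{3k}R_{h,\omega^j}$. Dividing its output by $p^{3k}$ gives the result modulo $p^k$. Reversing its edges gives a circuit of comparable size for the transpose \cite[Chapter 13]{BCS}. We use fast multiplication, Chinese remaindering and multipoint evaluation of polynomials \cite[Chapters 8--10]{GG}. In degree $n$ each takes $n(\log n)^{O(1)}$ ring operations.

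\smallskip\noindent\emph{Step 1: parametrization.}
The elements $t(s)=(1+Ds^2+2sJ)/(1-Ds^2)$, $s\in\Fp$, run over $T\setminus\{-1\}$. Write
\[
h(1+Ds^2+2sJ)=\begin{pmatrix}\alpha&\delta\\ *&\gamma\end{pmatrix},\qquad\beta=-2(1-Ds^2),
\]
and lift $\alpha,\beta,\gamma,\delta$ to polynomials of degree at most $2$ in $\Z[s]$. With $q=\alpha+\beta u+\gamma u^2$ we have $Q_{ht(s)}(u)\equiv q/\delta\pmod p$. The row $t=-1$, and the at most four rows with $\gamma(s)\delta(s)\equiv0$, are computed directly. For the other $s\in\{0,\dots,p-1\}$, both $\gamma(s)$ and $\delta(s)$ are $p$-adic units.

\smallskip\noindent\emph{Step 2: interpolation.}
Let $V:\Fp\to\Z_p$ lift the input, and put $N=kp$. The polynomials $(z-a)^k$, $0\le a<p$, are pairwise comaximal in $\Z_p[z]$. Chinese remaindering gives $P(z)=\sum_{n<N}c_nz^n$ with $P\equiv V(a)$ modulo $(z-a)^k$ for all $a$. Then
\[
P(z)\equiv V(z\bmod p)\pmod{p^k}\qquad\text{for all }z\in\Z_p .
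\]
Let $y_{n,m}\in\Z[s]$ be the coefficient of $u^m$ in $q^n$. Evaluating $q$ at the roots of unity $\omega(u)$ and summing, we get
\begin{equation}\label{coef}
R_{h,\omega^j}[V](t(s))\equiv(p-1)\sum_m\sum_{n<N}c_n\,\delta(s)^{-n}y_{n,m}(s)\pmod{p^k}.
\end{equation}
Here $0\le m\le2N-2$ and $m\equiv-j\pmod{p-1}$. There are $O(k)$ such $m$, and we treat each separately.

\smallskip\noindent\emph{Step 3: a recurrence.}
In the identity
\[
(2n+2-u\partial_u)\,q^{n+1}=(n+1)(2\alpha+\beta u)\,q^n
\]
compare the coefficients of $u^m$ and of $u^{m-1}$:
\begin{align*}
(2n+2-m)\,y_{n+1,m}&=(n+1)(2\alpha y_{n,m}+\beta y_{n,m-1}),\\
(2n+3-m)\,y_{n+1,m-1}&=(n+1)(2\alpha y_{n,m-1}+\beta y_{n,m-2}).
\end{align*}
Multiply the second equation by $\gamma$, and substitute
\[
\gamma y_{n,m-2}=y_{n+1,m}-\alpha y_{n,m}-\beta y_{n,m-1}.
\]
Then eliminate $y_{n+1,m}$ from it by the first equation. For the column vector $Z_n=\delta^{-n}(y_{n,m},y_{n,m-1})^{\mathsf T}$ the result is
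\begin{equation}\label{rec}
\eta_nZ_{n+1}=M_nZ_n,\qquad\eta_n=(2n+2-m)(2n+3-m)\gamma\delta,
\end{equation}
where $M_n$ is an explicit $2\times2$ matrix over $\Z[s]$ of degree at most $4$.

Put $n_0=\lceil m/2\rceil$. Then $y_{n,m}=0$ for $n<n_0$. The vector $Z_{n_0}(s)$ involves only the top three coefficients of $q^{n_0}$, which are
\[
\gamma^{n_0},\qquad n_0\beta\gamma^{n_0-1},\qquad n_0\alpha\gamma^{n_0-1}+\tbinom{n_0}2\beta^2\gamma^{n_0-2}.
\]
So it costs $O(\log N)$ ring operations for each $s$.

\smallskip\noindent\emph{Step 4: summation.}
For an interval $I=[n_1,n_2)$ of integers define
\[
M_I=M_{n_2-1}\cdots M_{n_1},\qquad\eta_I=\prod_{n\in I}\eta_n,\qquad
S_I=\sum_{n\in I}c_n\,\eta_{[n,n_2)}M_{[n_1,n)} .
\]
These are polynomials in $s$ of degree at most $4|I|$. By (\ref{rec}),
\begin{equation}\label{sum}
S_IZ_{n_1}=\eta_I\sum_{n\in I}c_nZ_n .
\end{equation}
If $I'$ is an interval immediately following $I$, then
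\[
M_{I\cup I'}=M_{I'}M_I,\qquad\eta_{I\cup I'}=\eta_I\eta_{I'},\qquad S_{I\cup I'}=\eta_{I'}S_I+S_{I'}M_I .
\]
Repeated halving therefore computes $S_I$ for $I=[n_0,N)$ in $N(\log N)^{O(1)}$ ring operations. We evaluate it at $s=0,\dots,p-1$ within the same bound.

It remains to divide by $\eta_I(s)=E\cdot(\gamma(s)\delta(s))^{|I|}$. The integer $E$ is a product of consecutive positive integers not exceeding $2N+1$. Its $p$-adic valuation is thus at most $2N/(p-1)\le3k$. Hence $p^{3k}/\eta_I(s)$ lies in $\Z_p$, and its residue is found by removing the powers of $p$ from the factors of $E$. Multiply (\ref{sum}) by this number, take the first coordinate, sum over $m$, and multiply by $p-1$. By (\ref{coef}) the result is $p^{3k}R_{h,\omega^j}[V](t(s))$ modulo $p^{4k}$.

Every operation involving $V$ is linear over $\Z/p^{4k}$. All the constants are computed within the stated bound.
\end{proof}

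\subsection{Return to the complex numbers}

Let $r$ be the largest power of $2$ dividing $p-1$, and let $\mu$ be a complex character of $\Fp^\times$ of order $r$. Since $r$ does not divide $(p-1)/2$, the character $\mu$ is odd. For $p\equiv3\pmod4$ it is $\sigma$.

\begin{proposition}\label{complex}
The matrix $R_{h,\mu}$ and its transpose can be computed to accuracy $\eps$ in $r\,p\,(\log(p/\eps))^{O(1)}$ bit operations.
\end{proposition}

\begin{proof}
Round the input to $O(\log(p/\eps))$ binary digits. It is then a combination of $O(\log(p/\eps))$ vectors with entries in $\{0,1\}$, with coefficients of the form $\pm2^{-l}$ or $\pm i2^{-l}$. So it suffices to treat one such vector $V$.

Let $\Gamma$ run over the $r$ cosets of $\ker\mu$, with indicator functions $1_\Gamma$. Over $\C$ and over $\Z_p$, respectively, we have
\[
R_{h,\mu}=\sum_\Gamma\mu(\Gamma)R_{h,1_\Gamma},\qquad
R_{h,1_\Gamma}=\frac1r\sum_j\omega^{-j}(\Gamma)R_{h,\omega^j},
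\]
where $j$ runs over the $r$ multiples of $(p-1)/r$ modulo $p-1$. Apply Proposition \ref{padic} with $k=2$ for each $j$. For each output coordinate, an FFT of length $r$ over $\Z/p^2$ then gives that coordinate of all the vectors $R_{h,1_\Gamma}[V]$ modulo $p^2$.

The entries of $R_{h,1_\Gamma}$ lie in $\{0,1,2\}$. The coordinates in question are thus integers between $0$ and $2(p+1)<p^2$, and we now know them exactly. The first formula gives $R_{h,\mu}[V]$. The same argument applies to the transpose.
\end{proof}

\section{Fast Oscillator Transforms}\label{fot}

\subsection{Test vectors}

Put $\xi=\sqrt p\,\delta_0+\bar\mu$. For $h\in Sp$ define
\[
m_h[f](t)=\langle\rho(ht)f,\xi\rangle,\qquad X_\chi(h)=\langle\rho(h)\phi_\chi,\xi\rangle .
\]
By Lemma \ref{radonform} and Proposition \ref{complex}, the map $m_h$ and its adjoint cost $r\,p\,(\log(p/\eps))^{O(1)}$. The at most two rows to which the lemma does not apply are given by (\ref{borel}). Since $P_\chi=\frac1{p+1}\sum_t\bar\chi(t)\rho(t)$, we have
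\begin{equation}\label{mellin}
(\mathcal M\circ m_h)[f](\chi)=X_\chi(h)\,\langle f,\phi_\chi\rangle .
\end{equation}
This is the integral form of the DOT from \cite{GHS}. To use it we must divide by $X_\chi(h)$, which can vanish. The next lemma shows that a few values of $h$ suffice for all $\chi$.

\begin{lemma}\label{random}
For each $\chi$, a uniformly random $h\in Sp$ satisfies $|X_\chi(h)|\ge1$ with probability at least $1/94$.
\end{lemma}

\begin{proof}
Write $X=X_\chi$, and let $\mathbf E$ denote the average over $Sp$.

Suppose $\phi_\chi$ is even. Then $X(h)=\sqrt p\,\rho(h)[\phi_\chi](0)$, and Schur orthogonality gives $\mathbf E|X|^2=2p/(p+1)>1$. By (\ref{borel}), $|X|$ is invariant on the left under lower triangular matrices. It is invariant on the right under $T$. There are two double cosets, of equal size, so $|X|>1$ on at least half of $Sp$.

Suppose $\phi_\chi$ is odd. Then $X(h)=\langle\rho(h)\phi_\chi,\bar\mu\rangle$ and $\mathbf E|X|^2=2$. We estimate the fourth moment. In $\cH\otimes\bar\cH=\C(\Fp^2)$ we have
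\[
|X(h)|^2=\langle(\rho\otimes\bar\rho)(h)\zeta,\eta\rangle,\qquad\zeta=\phi_\chi\otimes\bar\phi_\chi,\quad\eta(x,y)=\bar\mu(x)\mu(y).
\]
By (\ref{weil}), the kernel of $\rho\otimes\bar\rho$ involves only the form $x^2-y^2$ and its polarization. So this representation commutes with the action of $\lambda\in\Fp^\times$ by
\[
(x+y,\ x-y)\mapsto(\lambda(x+y),\ \lambda^{-1}(x-y)).
\]
Decompose $\eta=\sum_\theta\eta_\theta$ according to the characters $\theta$ of $\Fp^\times$. For $c\ne0$, the orbit $x^2-y^2=c$ contributes to $\|\eta_\theta\|^2$ the amount
\[
\frac1{p-1}\Big|\sum_{\lambda\ne0}\bar\theta(\lambda)\,\mu(\lambda^2-c)\,\bar\mu(\lambda^2+c)\Big|^2\le\frac{16p}{p-1}.
\]
Here we used Weil's bound $(e-1)\sqrt p$ for a multiplicative character evaluated on a polynomial that has $e$ distinct roots and is not a power of exponent the order of the character \cite[Theorem 5.41]{LN}. It applies with $e=5$, because $\mu\neq1$ and the roots of $\lambda(\lambda^2-c)(\lambda^2+c)$ are simple. The points with $x^2=y^2$ contribute at most $2p$. Hence $\|\eta_\theta\|^2\le18p$.

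An irreducible representation $\tau$ of $Sp$ has multiplicity at most $2$ in $\rho\otimes\bar\rho$, so it occurs in at most two of the $\theta$-eigenspaces. The $\tau$-isotypic component of $\eta$ therefore satisfies $\|\eta_\tau\|^2\le36p$. The trivial representation contributes $(\mathbf E|X|^2)^2=4$ to $\mathbf E|X|^4$. By Schur orthogonality and $\|\zeta\|=1$,
\[
\mathbf E|X|^4\le4+\sum_{\tau\ne1}\frac{\|\zeta_\tau\|^2\|\eta_\tau\|^2}{\dim\tau}\le4+\frac{72p}{p-1}\le94 .
\]
The Paley--Zygmund inequality gives $\Pr(|X|^2\ge1)\ge\frac14\cdot\frac4{94}$.
\end{proof}

\subsection{Proof of Theorem \ref{uniform}}

\emph{Set-up.} Draw $h_1,\dots,h_L$ independently and uniformly from $Sp$, with $L=\lceil94\ln(2p)\rceil$. Compute $\xi_j=\rho(h_j)^{-1}\xi$ by (\ref{weil}) or (\ref{borel}), using an FFT. Since $X_\chi(h_j)=\langle\phi_\chi,\xi_j\rangle$, formula (\ref{mellin}) gives
\begin{equation}\label{norms}
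(\mathcal M\circ m_{h_j})[\xi_j](\chi)=|X_\chi(h_j)|^2 .
\end{equation}
Compute these numbers with error at most $1/4$. Accept if for every $\chi$ there is an index $j(\chi)$ whose computed value is at least $3/4$; otherwise draw again. By Lemma \ref{random}, a round is rejected with probability at most $p(1-1/94)^L\le1/2$. After acceptance, $|X_\chi(h_{j(\chi)})|^2\ge1/2$ holds with certainty.

\emph{Transform.} Choose the phases by
\[
\phi_\chi=P_\chi\xi_{j(\chi)}/\|P_\chi\xi_{j(\chi)}\| .
\]
Then $X_\chi(h_{j(\chi)})$ is positive and at least $1/\sqrt2$, so (\ref{norms}) yields it and its reciprocal to any required accuracy. Let $\Delta_j$ be the diagonal matrix whose entry at $\chi$ is $1/X_\chi(h_j)$ if $j(\chi)=j$, and $0$ otherwise. By (\ref{mellin}),
\[
\Theta_T=\sum_{j=1}^L\Delta_j\circ\mathcal M\circ m_{h_j},\qquad
\Theta_T^{-1}=\sum_{j=1}^Lm_{h_j}^*\circ\mathcal M^*\circ\Delta_j .
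\]
There are $O(\log p)$ terms, each of cost $r\,p\,(\log(p/\eps))^{O(1)}$. \qed

\begin{remark}\label{evenrem}
For the restriction of $\Theta_T$ to $\cH^+$ we may take $\xi=\sqrt p\,\delta_0$. Only (\ref{even}) is then needed, and the factor $r$ does not appear.
\end{remark}

\subsection{Diagonalization of the discrete Fourier transform}

\begin{proof}[Proof of Corollary \ref{dft}]
For $\mathrm w=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, formula (\ref{weil}) shows that $F$ is proportional to $\rho(\mathrm w)$. If $p\equiv3\pmod4$, then $T_{\mathrm w}$ is the non-split torus with $J=\mathrm w$ and $D=-1$, and Theorem \ref{uniform} applies with $r=2$.

If $p\equiv1\pmod4$, we use the algorithm of \cite{GHS}. Choose $s\in Sp$ conjugating $T_{\mathrm w}$ to the diagonal torus. The eigenbasis is the image under $\rho(s)^{-1}$ of $\delta_0$ and the normalized multiplicative characters; this includes a basis of the one two-dimensional character space. The transform is $\rho(s)$ followed by a Fourier transform on $\Fp^\times$.
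\end{proof}

In particular, any bounded spectral multiplier $\sum_\chi a_\chi P_\chi$ in this eigenbasis, such as a fractional power of $F$, has nearly linear cost.

\section{Non-split Tori at All Primes}\label{all}

We turn to Theorem \ref{table}. For $p\equiv3\pmod4$ the table is the outcome of the set-up above. So assume $p\equiv1\pmod4$, and put $\ell=(p-1)/2$. By Remark \ref{evenrem}, only $\cH^-$ needs treatment, and $\chi$ now runs over the characters occurring there.

The odd complex characters of $\Fp^\times$ may all have large order. We therefore take the integer matrix from a lattice in $\cH^-$, and use an odd character only on the $p$-adic side, where its order is irrelevant.

\subsection{A rational form}

Let $\K=\Q(i,\sqrt p)$ and $\mathbb L=\K(e^{2\pi i/p})$. Note that $\mathfrak g=\sqrt p\in\K$. The following fact is known \cite{Ja}; we include a short proof.

\begin{lemma}\label{form}
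There is an $Sp$-stable $\K$-subspace $W\subset\cH^-$ such that $W\otimes_\K\mathbb L$ is the space of all odd $\mathbb L$-valued functions.
\end{lemma}

\begin{proof}
Let $a$ generate $\Fp^\times$. The group $\mathrm{Gal}(\mathbb L/\K)$ is cyclic of order $\ell$, generated by $\tau:\psi(x)\mapsto\psi(a^2x)$.

The element $-1$ is a local norm at every place of $\K$. The infinite places are complex. At finite places not above $p$ the extension is unramified, so units are norms. Above $p$ the local degree is $\ell$, and $-1=\omega(a)^\ell$ is the norm of $\omega(a)\in\Q_p$. By Hasse's norm theorem for cyclic extensions, $-1=N_{\mathbb L/\K}(\gamma)$ for some $\gamma\in\mathbb L$.

On odd $\mathbb L$-valued functions define the semilinear map
\[
\mathcal J[f](x)=\gamma\,\tau(f(x/a)).
\]
The phase in (\ref{weil}) is a quadratic form in $(x,y)$ and $\tau$ fixes $\kappa(g)$, so $\mathcal J$ commutes with $\rho$. Also $\mathcal J^\ell[f](x)=-f(-x)=f(x)$. By Galois descent, the fixed space of $\mathcal J$ is the required $W$.
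\end{proof}

\subsection{An integral matrix coefficient}

Let $\mathcal B=\{1,i,\sqrt p,i\sqrt p\}$, a basis of the ring $\mathcal O=\Z[i,\sqrt p]$. We extend $\K$-linear functionals on $W$ to complex linear functionals on $\cH^-$.

\begin{lemma}\label{lattice}
There exist $e\in W$, $\lambda\in\mathrm{Hom}_\K(W,\K)$ and $\varrho>0$ with the following properties.
\begin{enumerate}
\item $|e(x)|\ge\varrho$ for all $x\ne0$, and $\varrho\,|\lambda(\phi_\chi)|\ge1$ for all $\chi$.
\item Put $C(g)=\lambda(\rho(g)e)$. For $\theta\in\mathcal B$ and $g\in Sp$, the number $C_\theta(g)=\mathrm{Tr}_{\K/\Q}(\theta C(g))$ is an integer of absolute value $p^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two complex places of $\K$ give $W\otimes_\Q\mathbb R=\cH^-\oplus\cH'$, of real dimension $4\ell$. Give $\cH'$ any invariant Hermitian norm, and give the sum the orthogonal sum norm. Use the trace to identify $\mathrm{Hom}_\K(W,\K)$ with $\mathrm{Hom}_\Q(W,\Q)$. The real dual space is then the sum of the complex duals of $\cH^-$ and $\cH'$, and its norm is twice the Hermitian one.

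Take a lattice $\Lambda\subset W$ stable under $Sp$ and $\mathcal O$. Its dual lattice $\Lambda^\vee$ is also stable under both. Let $v$ be a shortest non-zero vector of $\Lambda$. Since $W$ is irreducible over $\K$, the lattice vectors $\theta\rho(g)v$ span the real space, and they have length at most $\sqrt p\,\|v\|$. Round coordinates in a basis chosen among them. This shows that every point is within
\[
\varrho=p^{3/2}\|v\|\ge2\ell\sqrt p\,\|v\|
\]
of $\Lambda$. By Minkowski's theorem, applied to both lattices, $\Lambda^\vee$ has a non-zero vector of length at most $4\ell/\|v\|$. The same argument shows that every point of the dual space is within $\varrho^\vee=4\ell p^{3/2}/\|v\|$ of $\Lambda^\vee$. Note that $\varrho\varrho^\vee=4\ell p^3$.

Let $e_0$ be an odd function with values $\pm1$ on $\Fp^\times$. Choose $e\in\Lambda$ within $\varrho$ of $(2\varrho e_0,0)$. Choose $\lambda\in\Lambda^\vee$ within $\varrho^\vee$ of $(2\varrho^\vee\sum_\chi\langle\cdot,\phi_\chi\rangle,0)$. Then $|e(x)|\ge\varrho$ for $x\ne0$ and $|\lambda(\phi_\chi)|\ge\varrho^\vee$, which gives (1).

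The number $C_\theta(g)$ is the pairing of $\theta\rho(g)e\in\Lambda$ with $\lambda\in\Lambda^\vee$. It is therefore an integer, of absolute value at most $\sqrt p\,\|e\|\,\|\lambda\|=O(p^{3/2}\varrho\varrho^\vee)$.
\end{proof}

The basis dual to $\mathcal B$ under the trace consists of the elements $1/(4\theta)$. Thus
\begin{equation}\label{trace}
C=\frac14\sum_{\theta\in\mathcal B}\theta^{-1}C_\theta .
\end{equation}

\subsection{Reduction to binary forms}

\begin{proposition}\label{factor}
Fix $k\ge1$. Given a table of $O_k(p\log p)$ bits, each integer matrix $(C_\theta(t\mathrm n_z))_{t\in T,\,z\in\Fp}$ and its transpose can be applied modulo $p^k$ in $O_k(p(\log p)^{O(1)})$ bit operations.
\end{proposition}

\begin{proof}
Let $\mathfrak o=\Z_p[\sqrt p]$, with residue field $\Fp$. As $i\in\Q_p$, there are four embeddings $\iota:\K\to\Q_p(\sqrt p)$, and $C_\theta=\sum_\iota\iota(\theta)\iota(C)$. It suffices to apply each matrix $(p\,\iota C(t\mathrm n_z))$, and its transpose, modulo $p^{k+1}$.

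Fix $\iota$, extend it to an embedding $\mathbb L\to\overline{\Q}_p$, and omit it from the notation. The space $W_p=W\otimes_\K\Q_p(\sqrt p)$ is a form of the space of odd $\overline\Q_p$-valued functions on $\Fp$. On the latter, $Sp$ acts by (\ref{weil}) and (\ref{borel}). Let $\Lambda_p=\mathfrak o[Sp]\,e$, a stable lattice in $W_p$. By (\ref{trace}), $\sqrt p\,\lambda$ lies in $\Lambda_p^*=\mathrm{Hom}(\Lambda_p,\mathfrak o)$.

\smallskip\noindent\emph{Step 1: the reduction of $\Lambda_p$.}
We have $\sigma=\omega^\ell$, with $\ell$ even. By (\ref{borel}), $\mathrm{diag}(a,a^{-1})$ acts on the function $\omega^j$ by $\omega^{\ell-j}(a)$. So the diagonal torus acts on $W_p$ through every odd power of $\omega$, once each. Its order is prime to $p$, so $\Lambda_p$ has a basis of eigenvectors. Let $e_*$ be the basis vector of weight $\omega^{\ell-1}$, and let $\lambda_*$ be the corresponding vector of the dual basis. Then $e_*$ is proportional to the function $\omega$, and
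\begin{equation}\label{star}
C_*(g):=\lambda_*(\rho(g)e_*)=\frac1{p-1}\sum_{x\ne0}\omega^{-1}(x)\,\rho(g)[\omega](x).
\end{equation}

The simple $\Fp[Sp]$-modules are the spaces $\mathrm{Sym}^m$ of binary forms in $X,Y$ of degree $m$, for $0\le m\le p-1$ \cite[Chapter 10]{Bo}. Their weights are $m,m-2,\dots,-m$, taken modulo $2\ell$. Some composition factor of $\overline\Lambda_p=\Lambda_p/\sqrt p\,\Lambda_p$ contains the weight $\ell-1$, and this forces $m\ge\ell-1$. Since $\dim\overline\Lambda_p=\ell$, we conclude that
\[
\overline\Lambda_p\cong\mathrm{Sym}^{\ell-1}.
\]
The weights of this module are distinct modulo $2\ell$. Up to scalars, therefore, $e_*$ reduces to $X^{\ell-1}$, and $\lambda_*$ reduces to evaluation at $(X,Y)=(1,0)$.

\smallskip\noindent\emph{Step 2: cyclic vectors.}
The translates of $X^{\ell-1}$ under the $\mathrm n_z$ are the forms $(X+zY)^{\ell-1}$. They span $\mathrm{Sym}^{\ell-1}$, because $\ell-1<p$. The translates of evaluation at $(1,0)$ under $T$ are evaluations at points on $(p+1)/2$ different lines. They span the dual space, because a non-zero form of degree $\ell-1$ vanishes on at most $\ell-1$ lines. By Nakayama's lemma there are $A(z),B(t)\in\mathfrak o$ with
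\[
e=\sum_zA(z)\,\rho(\mathrm n_z)e_*,\qquad\sqrt p\,\lambda=\sum_tB(t)\,\lambda_*\circ\rho(t).
\]
Consequently
\begin{equation}\label{conv}
p\,C(t\mathrm n_z)=\sum_{t',z'}B(t')A(z')\,\sqrt p\,C_*(t't\,\mathrm n_{z+z'}).
\end{equation}

\smallskip\noindent\emph{Step 3: the Radon transform.}
The proof of (\ref{odd}) is algebraic, so it applies to (\ref{star}) with $\mu=\omega^{-1}$ and $f=\omega$. The role of $V^-$ is taken by
\[
V_0(z)=\sum_{y\ne0}\psi(-zy^2/2)\in\Z[\sqrt p].
\]
We have $Q_{g\mathrm n_z}=Q_g+z$ and $\kappa(g\mathrm n_z)=\kappa(g)$. Hence, for $t\ne\pm1$,
\begin{equation}\label{last}
\sqrt p\,C_*(t\mathrm n_z)=\frac{\sqrt p\,\kappa(t)}{p-1}\sum_{z'}R_{1,\omega^{-1}}(t,z')\,V_0(z'+z),
\end{equation}
where $\sqrt p\,\kappa(t)=\pm1$.

The table stores $A$, $B$ and the two rows $t=\pm1$ of $(\sqrt p\,C_*(t\mathrm n_z))$, modulo $p^{k+1}$, for each $\iota$. By (\ref{conv}) and (\ref{last}), our matrix is then built from cyclic convolutions over $\mathfrak o$, signs, these two rows and $R_{1,\omega^{-1}}$. The convolutions are polynomial multiplications. The last factor is applied by Proposition \ref{padic}, separately to the two coordinates of $\mathfrak o=\Z_p\oplus\Z_p\sqrt p$. Each factor can also be applied in transposed form.
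\end{proof}

\subsection{Proof of Theorem \ref{table}}

By Lemma \ref{lattice}(2), the matrix $(C_\theta(t\mathrm n_z))$ and its transpose take $0/1$ vectors to integer vectors with entries of absolute value less than $p^k/2$, for an absolute constant $k$. Proposition \ref{factor} computes these vectors exactly. Splitting the input into binary digits, as in Proposition \ref{complex}, and using (\ref{trace}), we can apply the complex matrix $(C(t\mathrm n_z))$ and its adjoint at nearly linear cost.

Given $f\in\cH^-$, compute by one FFT
\[
V(z)=\frac1{2p}\sum_{x\ne0}\frac{\varrho}{e(x)}\,f(x)\,\psi(zx^2/2).
\]
The function $f/e$ is even on $\Fp^\times$, so Fourier inversion gives $\varrho f=\sum_zV(z)\rho(\mathrm n_z)e$. Hence
\[
\varrho\,\lambda(\rho(t)f)=\sum_zC(t\mathrm n_z)V(z).
\]
Taking the Mellin transform, we obtain
\[
\langle f,\phi_\chi\rangle=\frac1{\varrho\,\lambda(\phi_\chi)}\;\mathcal M\Big[t\mapsto\sum_zC(t\mathrm n_z)V(z)\Big](\chi).
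\]
By Lemma \ref{lattice}(1), the numbers $\varrho/e(x)$ and $1/(\varrho\lambda(\phi_\chi))$ have absolute value at most $1$. We add them to the table, to $O(\log(p/\eps))$ digits. The restriction of $\Theta_T$ to $\cH^-$ is now a product of boundedly many maps of norm $p^{O(1)}$. Each of them, and its adjoint, has nearly linear cost. This proves the theorem for $\Theta_T$ and for $\Theta_T^{-1}=\Theta_T^*$. \qed

\medskip
Two questions remain.

\begin{problem}
When $p-1$ is divisible by a large power of $2$, can the table of Theorem \ref{table} be constructed at nearly linear cost?
\end{problem}

\begin{problem}
Does the non-split DOT have an exact linear circuit over $\C$ of size $p^{1+o(1)}$?
\end{problem}

\end{document}
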